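\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,bbm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbbm 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Almost sure limit theorems for GARCH processes]{An almost sure limit theorem with exact rate for stationary GARCH processes without moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(X_n)_{n\in\mathbb Z}$ be a non-degenerate stationary GARCH($p,q$) process, and let $T_k$ be any non-decreasing function of $X_1^2+\dots+X_k^2$. We show that the logarithmic average of $\ind_{\{T_k\le t\}}-\PP(T_k\le t)$ over $k\le n$ is almost surely bounded by $(1+o(1))\sqrt{2\log\log\log n/\log n}$, uniformly in $t$. No moment of $X_0$, no density and no limit law is assumed. The order of the bound is attained for every such process. We find the exact constant when the linearly normalized sums converge weakly, and we also treat relative errors in the tails, augmented processes and stable resampling.
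\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

GARCH processes are widely used as models for financial returns, and their marginal distributions typically have heavy tails. We begin with the notation. Let $(\xi_n)_{n\in\mathbb Z}$ be i.i.d.\ with $\E\xi_0=0$ and $\E\xi_0^2=1$. A GARCH($p,q$) process has the form $X_n=\sigma_n\xi_n$, where $\sigma_n>0$ and
\begin{equation}\label{eq:garch}
\sigma_n^2=a_0+\sum_{i=1}^pa_iX_{n-i}^2+\sum_{j=1}^qb_j\sigma_{n-j}^2,\qquad a_0>0,\quad a_i,b_j\ge0 .
\end{equation}
An augmented GARCH($1,1$) process, in the sense of \cite{TD}, satisfies instead
\begin{equation}\label{eq:aug}
\Lambda(\sigma_n^2)=\varphi(\Lambda(\sigma_{n-1}^2),\xi_{n-1}^2)
\end{equation}
with $\Lambda$ strictly increasing and $\varphi$ measurable and non-decreasing in each variable. We call the process \emph{stationary} if $(\sigma_n,\xi_n)_{n\in\mathbb Z}$ is strictly stationary and $(\sigma_k,\xi_{k-1})_{k\le n}$ is independent of $(\xi_k)_{k\ge n}$. For \eqref{eq:garch} this independence is automatic \cite{BP}. The degenerate case $\xi_0^2=1$ a.s.\ is excluded throughout.

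Put $S_k=X_1^2+\dots+X_k^2$ and, for the moment, $T_k=(S_k-k\E X_0^2)/\sqrt k$. Taberner-Ortiz and Denker \cite{TD} proved that for each $t\in\R$
\begin{equation}\label{eq:TD}
\frac1{\log n}\sum_{k=1}^n\frac1k\ind_{\{T_k\le t\}}-\PP(T_n\le t)\longrightarrow0\qquad\text{a.s.}
\end{equation}
Their result covers GARCH($1,1$) processes with $\E X_0^4<\infty$, and augmented ones whose squares have summable covariances. They show that the squares are associated and apply a theorem of Peligrad and Shao \cite{PS}. They leave aside higher orders, and propose to study the speed of convergence through relative errors.

Theorems of this type go back to Brosamler \cite{Br} and Schatte \cite{Sch}. For independent variables, Berkes and Dehling \cite{BD} and Berkes and Cs\'aki \cite{BC} obtained general versions under mild conditions on the normalized statistics. Giuliano-Antonini and Weber \cite{GW} allow arbitrary thresholds for i.i.d.\ sums under moment or domain of attraction conditions. Erd\H os and Hunt \cite{EH} need no moments for the signs of symmetric random walks. For dependent sequences, Chazottes and Gou\"ezel \cite{CG} obtain normal limits under Gordin's condition and stable limits under spectral conditions. When $\E X_0^4<\infty$, martingale methods of that kind already give \eqref{eq:TD} for all orders $p,q$. The fluctuations of logarithmic averages of i.i.d.\ sums were studied by Cs\"org\H o and Horv\'ath \cite{CH} and H\"ormann \cite{H1} in the normal case, and by Berkes, Horv\'ath and Khoshnevisan \cite{BHK} in the stable case. The rate and the normal constant found below are those suggested by that theory. Ratio versions for i.i.d.\ sums are due to Cs\'aki, F\"oldes and R\'ev\'esz \cite{CFR}.

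In this note we show that for GARCH($p,q$) processes stationarity alone suffices. If $T_k$ is an \emph{arbitrary} non-decreasing function of $S_k$, then almost surely
\begin{equation}\label{eq:main}
\sup_{t\in\R}\bigg|\frac1{\log n}\sum_{k=1}^n\frac1k\Big(\ind_{\{T_k\le t\}}-\PP(T_k\le t)\Big)\bigg|
\le(1+o(1))\sqrt{\frac{2\log\log\log n}{\log n}} .
\end{equation}
The variance of $X_0$ may be infinite, the innovations may be discrete, and $T_k$ need not be tight. We know of no earlier statement of \eqref{eq:main} even for general i.i.d.\ sums.

The proof does not compare $S_k$ with a normalizing sequence. We replace $S_k$ by a sum of slowly many i.i.d.\ blocks and use three distribution-free inequalities for such sums, among them the maximal correlation inequality of Dembo, Kagan and Shepp \cite{DKS}. Approximation of GARCH processes by independent blocks is a standard device, see \cite{H2}. Here it has to be justified at all thresholds, with no information on the law of $S_k$.

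Section \ref{sec:2} lists the results. The blocks are constructed in Section \ref{sec:3}, and the proofs are completed in Section \ref{sec:4}. Sections \ref{sec:5} and \ref{sec:6} give the exact rates for the two statistics used for inference in \cite{TD}.

\section{Uniform and relative approximations}\label{sec:2}

From now on $\psi_k:\R\to\R$ are non-random non-decreasing functions and $T_k=\psi_k(S_k)$. Let $\Delta_n$ be the left hand side of \eqref{eq:main}, and put
\[
\Gamma=\limsup_{n\to\infty}\sqrt{\frac{\log n}{\log\log\log n}}\;\Delta_n .
\]

\begin{theorem}\label{th:1}
Let $(X_n)$ be a stationary GARCH($p,q$) process. Then $\Gamma\le\sqrt2$ a.s.\ for every choice of $(\psi_k)$. If $\PP(T_k\le t)$ has a limit in $(0,1)$ for some $t$, then $\Gamma>0$ a.s.
\end{theorem}

\begin{remark}
In particular, \eqref{eq:TD} holds whenever $\PP(T_n\le t)$ converges, and it holds uniformly in $t$ if $T_n$ has a continuous limit law. The largest atom of $S_k$ tends to zero by Proposition \ref{prop:blocks}. So the second assertion always applies when $T_k$ is $S_k$ minus a median, and the order in \eqref{eq:main} cannot be improved for any of these processes.
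\end{remark}

Let $G$ be a non-degenerate stable distribution function of index $\alpha\in(0,2]$, and let $W,W'$ be independent with law $G$. For $0\le u\le1$ put
\[
W_u=u^{1/\alpha}W+(1-u)^{1/\alpha}W'+e(u),
\]
where $e(u)$ is the constant for which $W_u$ has law $G$. Define
\[
v_G(t)=2\int_0^1\big(\PP(W\le t,\,W_u\le t)-G(t)^2\big)\,\frac{du}u .
\]

\begin{theorem}\label{th:2}
Let $(X_n)$ be a stationary GARCH($p,q$) process. Suppose that $T_k=(S_k-m_k)/d_k$, with $d_k>0$, converges weakly to a non-degenerate law $G$. Then $G$ is stable and
\[
\Gamma=\Big(2\sup_{t\in\R}v_G(t)\Big)^{1/2}\qquad\text{a.s.}
\]
If $G$ is normal, then $\Gamma=\sqrt{2\log2}$ a.s.
\end{theorem}

The normal case occurs when $\E X_0^4<\infty$, see Section \ref{sec:6}. Conditions for non-normal limits are given in \cite{BJMW}. Thus the best universal constant in Theorem \ref{th:1} lies between $\sqrt{2\log2}=1.177\ldots$ and $\sqrt2$. We do not determine it.

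The next theorem concerns events whose probabilities may tend to zero.

\begin{theorem}\label{th:3}
Let $(X_n)$ be a stationary GARCH($p,q$) process. Let $I_k\subset\R$ be arbitrary intervals, bounded or not, and put $P_k=\PP(S_k\in I_k)$.
\begin{enumerate}
\item If $\sum_kP_k/k=\infty$, then
\[
\sum_{k=1}^n\frac{\ind_{\{S_k\in I_k\}}}k\Big/\sum_{k=1}^n\frac{P_k}k\longrightarrow1\qquad\text{a.s.}
\]
\item If all $P_k>0$ and $\sum_{k\ge2}(kP_k\log^2k)^{-1}<\infty$, then
\[
\frac1{\log n}\sum_{k=1}^n\frac{\ind_{\{S_k\in I_k\}}}{kP_k}\longrightarrow1\qquad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
If the series in (1) converges, the numerator stays bounded a.s. Part (2) applies if $P_k\ge(\log k)^{-c}$ for large $k$, with $c<1$. No exponent $c>1$ is possible. Indeed, let the $X_k$ be i.i.d.\ standard normal, and let $I_k=[k+2\theta\sqrt{k\log\log k},\infty)$ for $k\ge3$, with $\theta>1$. Then $P_k=(\log k)^{-\theta^2+o(1)}$, but by the law of the iterated logarithm only finitely many of the events occur.
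\end{remark}

Only two properties of the squares enter the proofs.

\begin{definition}
Let $(Z_k,\xi_k)_{k\ge1}$ be strictly stationary, with $Z_k$ real and $\xi_k$ i.i.d.\ in some measurable space. Put $S_n=Z_1+\dots+Z_n$. We call $(Z_k)$ \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] There are $K<\infty$, $\beta>3$ and variables $U_n=u_n(\xi_1,\dots,\xi_n)$ such that
\[
\PP(|S_n-U_n|>x)\le\omega(x):=K(\log x)^{-\beta}\qquad(n\ge1,\ x\ge2).
\]
\item[(A2)] There are no constants $c_n$ for which $(S_n-c_n)_{n\ge1}$ is tight.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:4}
Theorems \ref{th:1}, \ref{th:2} and \ref{th:3} hold for the partial sums of every admissible sequence. In particular they hold for every stationary augmented GARCH($1,1$) process with $\E X_0^4<\infty$ and $\sum_{k\ge1}\Cov(X_1^2,X_k^2)<\infty$.
\end{theorem}

Condition (A2) cannot be omitted. If $Z_k=\xi_k-\xi_{k-1}$ with standard normal $\xi_k$, then $\PP(S_k\le0)=1/2$, while the logarithmic averages of $\ind_{\{S_k\le0\}}$ tend to $\Phi(\xi_0)$.

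\section{Independent blocks}\label{sec:3}

The letter $C$ denotes constants which may change from line to line. Let $\mathcal H$ be the family consisting of $\emptyset$, $\R$ and all half-lines $(-\infty,x)$ and $(-\infty,x]$. The concentration function of a variable $V$ is $Q(V,L)=\sup_x\PP(x\le V\le x+L)$. We first collect three known inequalities.

\begin{lemma}\label{lem:iid}
Let $V_1,\dots,V_N,V_1'$ be i.i.d., let $R$ be independent of them, and put $\Sigma=V_1+\dots+V_N+R$.
\begin{enumerate}
\item $Q(\Sigma,L)\le C_0\big(N(1-Q(V_1,L))\big)^{-1/2}$ for $L>0$, with an absolute constant $C_0$.
\item $\Var\E\big(g(\Sigma)\mid V_1,\dots,V_j\big)\le\frac jN\Var g(\Sigma)$ for bounded measurable $g$ and $j\le N$.
\item $\PP\big(\ind_H(\Sigma)\ne\ind_H(\Sigma-V_1+V_1')\big)\le N^{-1/2}$ for $H\in\mathcal H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) is the Kolmogorov--Rogozin inequality, see \cite{P}.

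(2) is the inequality behind \cite{DKS}, and it needs no moments of $V_1$. The function $\E(g(\Sigma)\mid V_1,\dots,V_N)$ is symmetric, so its Hoeffding components of order $d$ have a common squared norm $w_d$. The left hand side equals
\[
\sum_{d\ge1}\binom jdw_d\le\frac jN\sum_{d\ge1}\binom Ndw_d\le\frac jN\Var g(\Sigma).
\]

(3) is the bound for the total influence of a monotone Boolean function \cite{OD}. Take independent copies $V_j'$ of all the $V_j$, and condition on $R$ and on the unordered pairs $\{V_j,V_j'\}$. Then $V_j=x_j+\epsilon_jy_j$ and $V_j'=x_j-\epsilon_jy_j$, with $y_j\ge0$ and independent fair signs $\epsilon_j$. The function $f=1-2\ind_H(\Sigma)$ is non-decreasing in the signs. Hence reversing $\epsilon_j$ changes $f$ with probability $\E f\epsilon_j$, and $\sum_j\E f\epsilon_j\le\sqrt N$. Now remove the conditioning and use the symmetry in $j$.
\end{proof}

\begin{proposition}\label{prop:adm}
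The sequence $Z_k=X_k^2$ is admissible for every stationary GARCH($p,q$) process, and for every augmented process as in Theorem \ref{th:4}.
\end{proposition}

\begin{proof}
Write $\eta_k=\xi_k^2$. In both models $S_n$ is a function of $\eta_1,\dots,\eta_n$ and of an initial state independent of them. Each of its terms is non-decreasing in all these arguments. (In \eqref{eq:aug}, extend $\Lambda^{-1}$ to a non-decreasing map $\R\to[0,\infty]$.)

\emph{(A1) for GARCH($p,q$).} The argument is standard, cf.\ \cite{BHKo}. Adding zero coefficients, assume $p,q\ge2$. The vectors
\[
\mathbf x_n=(\sigma_{n+1}^2,\dots,\sigma_{n-q+2}^2,X_n^2,\dots,X_{n-p+2}^2)^{\top}
\]
satisfy $\mathbf x_n=A_n\mathbf x_{n-1}+B$. Here $B=(a_0,0,\dots,0)^\top$, and the entries of $A_n$ are affine functions of $\eta_n$ with non-negative coefficients. By Bougerol and Picard \cite{BP}, stationarity implies $\E\log\|A_m\cdots A_1\|<0$ for some $m$. Moreover the solution is ergodic, and $\mathbf x_0=B+\sum_{k\ge0}A_0\cdots A_{-k}B$.

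We have $\E\|A_m\cdots A_1\|<\infty$, and $(x^s-1)/s\downarrow\log x$ as $s\downarrow0$. Hence $\E\|A_m\cdots A_1\|^s<1$ for some $s\in(0,1]$. It follows that $\E\|A_k\cdots A_1\|^s$ decays geometrically and that $\E\|\mathbf x_0\|^s<\infty$. Let $\hat X_k^2$ be computed from the recursion with $\mathbf x_0$ replaced by $0$. Then $0\le X_k^2-\hat X_k^2\le\eta_k\|A_{k-1}\cdots A_1\|\,\|\mathbf x_0\|$, and therefore
\begin{equation}\label{eq:forget}
\sum_{k\ge1}\E|X_k^2-\hat X_k^2|^s<\infty .
\end{equation}
By Markov's inequality, (A1) holds with $U_n=\hat X_1^2+\dots+\hat X_n^2$.

\emph{(A1) for augmented processes.} Write $y=\sigma_1^2$ and $S_n=s_n(y)$, where the random non-decreasing function $s_n$ is determined by $\xi_1,\dots,\xi_n$. We may assume that $y$ is not constant. Put $d(x,x')=|x-x'|\,|s_n(x)-s_n(x')|$, and let $y'$ be a copy of $y$ independent of everything else. Monotonicity in $\eta_1$ gives $\E[y(\eta_1-1)S_n]\ge0$. Hence, uniformly in $n$,
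\[
\tfrac12\E d(y,y')=\Cov(y,S_n)\le\Cov(X_1^2,S_n)\le C .
\]
Choose $x_-<x_+$ such that $\{y\le x_-\}$ and $\{y\ge x_+\}$ have positive probability. Let $y_-,y_+$ be further independent variables, distributed as $y$ conditioned on these two events. At least one of $|y-y_-|$ and $|y-y_+|$ is at least $(x_+-x_-)/2$. Thus
\[
\tfrac12(x_+-x_-)\,|s_n(y)-s_n(y_-)|\le d(y,y_-)+d(y,y_+)+d(y_+,y_-).
\]
The laws of the three pairs have bounded densities with respect to the law of $(y,y')$, so $\E|S_n-s_n(y_-)|\le C$. By Fubini's theorem there are numbers $x_n$ with $\E|S_n-s_n(x_n)|\le C$. Take $U_n=s_n(x_n)$.

\emph{(A2) for both models.} For $k\le n$, let $S_n^{(k)}$ be obtained from $S_n$ by replacing $\eta_k$ with an independent copy $\eta_k'$. The terms before the $k$-th do not change, and the later ones move in the same direction as the $k$-th. With $e_k=\arctan\eta_k$ and $e_k'=\arctan\eta_k'$ this gives
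\[
(S_n-S_n^{(k)})(e_k-e_k')\ge\sigma_k^2(\eta_k-\eta_k')(e_k-e_k')\ge0 .
\]
There is $\delta>0$, independent of $k$, such that the middle term exceeds $\delta$ with probability at least $3\delta$. Suppose that $(S_n-c_n)$ is tight. Choose $L$ with $\PP(|S_n-c_n|>L)\le\delta$ for all $n$, and put $g(x)=\arctan(x-c_n)$. Then
\[
2\Cov(g(S_n),e_k)=\E\big[(g(S_n)-g(S_n^{(k)}))(e_k-e_k')\big]\ge\frac{\delta^2}{1+L^2}.
\]
Summing over $k\le n$ contradicts the bound $\Cov(g(S_n),\sum_{k\le n}e_k)\le C\sqrt n$ for large $n$.
\end{proof}

In the rest of this section and in Section \ref{sec:4}, $(Z_k)$ is an arbitrary admissible sequence. Put $U(i,j]=u_{j-i}(\xi_{i+1},\dots,\xi_j)$ and $U(i,i]=0$. For $0=n_0\le\dots\le n_M=n$ the variables $U(n_{j-1},n_j]$ are independent. By (A1) and stationarity, their \emph{block sum} satisfies
\begin{equation}\label{eq:cut}
\PP\Big(\Big|S_n-\sum_{j=1}^MU(n_{j-1},n_j]\Big|>Mx\Big)\le M\omega(x)\qquad(x\ge2).
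\end{equation}
The next lemma shows that the qualitative condition (A2) forces the sums to spread at a polynomial speed.

\begin{lemma}\label{lem:spread}
There is $\delta>0$ such that $Q(U_n,n^\delta)\le1/2$ for all large $n$.
\end{lemma}

\begin{proof}
There is $\theta\in(0,1/2]$ such that, for every $L$, some $\ell$ satisfies $Q(U_\ell,L)\le1-\theta$. Otherwise the variables $U_\ell$, centered at their medians, would be tight, and by (A1) this contradicts (A2). Fix an integer $M\ge2$ with $3C_0(M\theta)^{-1/2}\le1/4$. Then fix $L_0\ge4M+8$ with $(M+2)\,\omega(L_0/(2M+4))\le1/4$.

Suppose that $L\ge L_0$, $Q(U_\ell,L)\le1-\theta$ and $n\ge M\ell$. Divide $(0,n]$ into $M$ blocks of length $\ell$ and one remaining block, and let $\Sigma$ be the block sum. Lemma \ref{lem:iid}(1) gives $Q(\Sigma,3L)\le3Q(\Sigma,L)\le1/4$. By \eqref{eq:cut} and (A1), $\PP(|U_n-\Sigma|>L/2)\le1/4$. Hence
\[
Q(U_n,2L)\le1/2\le1-\theta .
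\]
Start from $\ell_0$ with $Q(U_{\ell_0},L_0)\le1-\theta$ and iterate. We obtain $Q(U_n,2^iL_0)\le1/2$ for all $i\ge1$ and $n\ge M^i\ell_0$. So any positive $\delta<\log2/\log M$ will do.
\end{proof}

Put $\lambda=\beta/3>1$ and $\varepsilon_n=(\log(n+1))^{-\lambda}$. Note that $\sum_n\varepsilon_n/n<\infty$.

\begin{proposition}\label{prop:blocks}
We have $Q(S_n,L)\to0$ for every fixed $L$. Moreover, after adjoining independent variables $\zeta_n$, independent of the process, there are variables $S_n^\circ$ with the following properties.
\begin{enumerate}
\item $\PP(\ind_I(S_n)\ne\ind_I(S_n^\circ))\le C\varepsilon_n$ for all $n$ and all intervals $I$.
\item $S_n^\circ$ is a function of $\zeta_n$ and of the $\xi_i$ with $\ell_n<i\le n$, where $\log(n/\ell_n)=O(\log\log n)$.
\item There are numbers $\rho_n\to1$ such that, for $m\le n$ and bounded measurable $f,g$,
\[
|\Cov(f(S_m^\circ),g(S_n^\circ))|\le\rho_n\sqrt{\frac mn}\,\big(\Var f(S_m^\circ)\,\Var g(S_n^\circ)\big)^{1/2}.
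\]
\end{enumerate}
\end{proposition}

\begin{proof}
For finitely many $n$ we may put $S_n^\circ=0$, so let $n$ be large. Put $N=\lceil(\log n)^{2\lambda}\rceil$ and $\ell=\ell_n=\lfloor n/N\rfloor$. Let $V_j=U((j-1)\ell,j\ell]$ and $R=U(N\ell,n]$. Let $\zeta_n$ have the law of $V_1$, and define
\[
\Sigma=V_1+V_2+\dots+V_N+R,\qquad S_n^\circ=\zeta_n+V_2+\dots+V_N+R .
\]
Property (2) is clear. Lemmas \ref{lem:iid}(1) and \ref{lem:spread}, together with \eqref{eq:cut}, give
\[
Q(\Sigma,\ell^\delta)\le C_0\sqrt{2/N}\le C\varepsilon_n,\qquad
\PP(|S_n-\Sigma|>\ell^\delta/2)\le CN(\log n)^{-3\lambda}\le C\varepsilon_n .
\]
These bounds imply $Q(S_n,L)\to0$. They also imply $\PP(\ind_H(S_n)\ne\ind_H(\Sigma))\le C\varepsilon_n$ for all $H\in\mathcal H$. By Lemma \ref{lem:iid}(3), replacing $\Sigma$ with $S_n^\circ$ adds at most $N^{-1/2}\le C\varepsilon_n$. Every interval is the difference of two members of $\mathcal H$, so (1) follows.

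Put $\rho_n=(n/(N\ell))^{1/2}$, which tends to $1$. Then (3) is trivial for $m\ge N\ell$. For $m<N\ell$ let $j=\lceil m/\ell\rceil$ and $\mathcal G=\sigma(\zeta_m,\xi_1,\dots,\xi_{j\ell})$. The variable $S_m^\circ$ is $\mathcal G$-measurable, and
\[
\E(g(S_n^\circ)\mid\mathcal G)=\E(g(S_n^\circ)\mid V_2,\dots,V_j).
\]
Since $(j-1)/N\le m/(N\ell)$, (3) follows from Lemma \ref{lem:iid}(2) and the Cauchy--Schwarz inequality.
\end{proof}

From (3) and $2xy\le x^2+y^2$ we obtain, for any bounded measurable functions $f_k$,
\begin{equation}\label{eq:var}
\Var\sum_{k=1}^n\frac{f_k(S_k^\circ)}k\le\sum_{k=1}^n\frac{\kappa_k}k\Var f_k(S_k^\circ),
\end{equation}
where
\[
\kappa_k=\rho_kk^{-1/2}\sum_{l\le k}l^{-1/2}+k^{1/2}\sum_{l>k}\rho_l\,l^{-3/2}\longrightarrow4 .
\]

\section{Logarithmic averages}\label{sec:4}

We prove Theorems \ref{th:1}, \ref{th:2} and \ref{th:3} for admissible sequences. By Proposition \ref{prop:adm} this proves all theorems of Section \ref{sec:2}.

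\subsection{A uniform law of the iterated logarithm}
Put $T_k^\circ=\psi_k(S_k^\circ)$. The preimage of an interval under $\psi_k$ is an interval, so Proposition \ref{prop:blocks}(1) also holds for $T_k$ and $T_k^\circ$. For an interval $I$ let
\[
D_n(I)=\sum_{k=1}^n\frac1k\big(\ind_I(T_k)-\PP(T_k\in I)\big),
\]
and define $D_n^\circ$ in the same way from $T_k^\circ$. We write $\|\cdot\|$ for the supremum of the absolute value over $\mathcal H$, so that $\|D_n\|=\Delta_n\log n$. Let $v_n(t)=\Var D_n^\circ((-\infty,t])$ and
\[
\underline v=\sup_t\,\liminf_{n\to\infty}\frac{v_n(t)}{\log n},\qquad
\overline v=\limsup_{n\to\infty}\,\sup_t\frac{v_n(t)}{\log n}.
\]
An indicator has variance at most $1/4$, so \eqref{eq:var} gives
\begin{equation}\label{eq:vbar}
\overline v\le1 .
\end{equation}

\begin{proposition}\label{prop:lil}
Almost surely $\sqrt{2\underline v}\le\Gamma\le\sqrt{2\overline v}$.
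\end{proposition}

\begin{proof}
We use the usual blocking and chaining method. Write
\[
\phi_n=(\log n\,\log\log\log n)^{1/2}.
\]

\emph{Step 1: brackets.} Let $\nu$ be a finite measure on $\R$ and $M\ge1$ an integer. Let $\mathcal H(\nu,M)$ consist of $\emptyset$, $\R$ and the open and closed half-lines ending at the $i/M$-quantiles of $\nu/\nu(\R)$, $0<i<M$. This family has at most $2M$ members. For every $H\in\mathcal H$ it contains sets $H^-\subset H\subset H^+$ with $\nu(H^+\setminus H^-)\le\nu(\R)/M$. If $\nu=\sum_{k\le n'}k^{-1}\mathcal L(T_k)$ and $n\le n'$, monotonicity gives
\begin{equation}\label{eq:bracket}
\|D_n\|\le\max_{H\in\mathcal H(\nu,M)}|D_n(H)|+\nu(\R)/M .
\end{equation}
The same holds with $T_k^\circ$ in place of $T_k$, and for sums over any subset of the indices.

\emph{Step 2: blocks on the logarithmic scale.} Let
\begin{align*}
B_j'&=\{k:\ j^{3/2}+j^{1/4}<\log k\le(j+1)^{3/2}\},\\
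B_j''&=\{k:\ j^{3/2}<\log k\le j^{3/2}+j^{1/4}\}.
\end{align*}
On these sets $\log(k/\ell_k)=O(\log j)$. By Proposition \ref{prop:blocks}(2), there is $j_0$ such that the families $(S_k^\circ)_{k\in B_j'}$, $j\ge j_0$, are independent, and so are the families $(S_k^\circ)_{k\in B_j''}$, $j\ge j_0$.

Let $D_n'$ be the part of $D_n^\circ$ coming from the blocks $B_j'$ with $j\ge j_0$ and $(j+1)^{3/2}\le\log n$. Define $D_n''$ likewise from the $B_j''$. Both are sums of independent centered terms, and the $j$-th term is bounded by $Cj^{1/2}\le C(\log n)^{1/3}$. Uniformly over intervals $I$ we have
\begin{equation}\label{eq:split}
|D_n^\circ(I)-D_n'(I)-D_n''(I)|\le C(\log n)^{1/3}.
\end{equation}
By \eqref{eq:var}, again uniformly,
\begin{equation}\label{eq:splitvar}
\Var D_n''(I)=O((\log n)^{5/6}),\qquad\Var D_n'(I)=\Var D_n^\circ(I)+o(\log n).
\end{equation}

\emph{Step 3: chaining.} We use Bernstein's maximal inequality. For independent centered variables $\chi_j$ with $|\chi_j|\le b$ and total variance at most $v$, it states that
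\begin{equation}\label{eq:bern}
\PP\Big(\max_i\Big|\sum_{j\le i}\chi_j\Big|>\sqrt{2vx}+bx\Big)\le2e^{-x}.
\end{equation}
Fix $\epsilon>0$ and an integer $r_0\ge1$. For large $i$ put $J=(1+\epsilon)^i$, $n'=\lfloor e^J\rfloor$ and $r_1=\lceil\log J/\log2\rceil$. Let $\nu=\sum_{k\le n'}k^{-1}\mathcal L(T_k^\circ)$ and $\mathcal H_r=\mathcal H(\nu,2^r)$. Note that $\nu(\R)\le J+1$.

For $H\in\mathcal H_{r_0}$, \eqref{eq:splitvar} gives $\Var D_{n'}'(H)\le(\overline v+\epsilon)J$. For $r_0<r\le r_1$ and $H\in\mathcal H_r$, choose a lower bracket $H^-\in\mathcal H_{r-1}$. By \eqref{eq:var},
\[
\Var D_{n'}'(H\setminus H^-)\le C\nu(H\setminus H^-)\le C2^{-r}J .
\]
Apply \eqref{eq:bern} with $x_r=(1+\epsilon)\log\log J+r$ to the sets $H$ at level $r_0$, and to the differences $H\setminus H^-$ at the higher levels. The exceptional events have total probability at most
\[
\sum_{r\ge1}2^{r+2}e^{-x_r}\le C(\log J)^{-1-\epsilon},
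\]
which is summable in $i$.

Each member of $\mathcal H_{r_1}$ is the disjoint union of a member of $\mathcal H_{r_0}$ and one difference from each higher level. So by \eqref{eq:bracket}, almost surely for large $i$,
\[
\max_{n\le n'}\|D_n'\|\le\sqrt{2(\overline v+\epsilon)Jx_{r_0}}+C\sum_{r>r_0}\sqrt{2^{-r}Jx_r}+O(J^{1/3}\log^2J).
\]
Using this for $J/(1+\epsilon)<\log n\le J$, we find
\[
\limsup_{n\to\infty}\|D_n'\|/\phi_n\le(1+\epsilon)\big(\sqrt{2(\overline v+\epsilon)}+C2^{-r_0/2}\big).
\]
Let $r_0\to\infty$ and $\epsilon\to0$. By \eqref{eq:splitvar}, the same argument applies to $D_n''$ with $0$ in place of $\overline v$. Together with \eqref{eq:split} this shows that almost surely
\begin{equation}\label{eq:upper}
\|D_n''\|=o(\phi_n),\qquad\limsup_{n\to\infty}\|D_n^\circ\|/\phi_n\le\sqrt{2\overline v}.
\end{equation}

\emph{Step 4: return to $T_k$.} Now let $J=2^i$, $\nu=\sum_{\log k\le J}k^{-1}\mathcal L(T_k)$ and $M=\lceil\sqrt J\rceil$. Put
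\[
\Theta_i=\sum_{H\in\mathcal H(\nu,M)}\ \sum_{\sqrt J<\log k\le J}\frac1k\,|\ind_H(T_k)-\ind_H(T_k^\circ)| .
\]
By Proposition \ref{prop:blocks}(1), $\E\Theta_i\le C\sqrt J\,J^{-(\lambda-1)/2}$. Markov's inequality and the Borel--Cantelli lemma give $\Theta_i\le\sqrt J$ for large $i$, almost surely. The indices with $\log k\le\sqrt J$ have total weight $O(\sqrt J)$. Hence \eqref{eq:bracket} yields, for $J/2<\log n\le J$,
\[
\|D_n\|\le\|D_n^\circ\|+\Theta_i+\E\Theta_i+C\sqrt J=\|D_n^\circ\|+o(\phi_n).
\]
With \eqref{eq:upper} this proves the upper bound.

\emph{Step 5: the lower bound.} Fix $t$ with $v:=\liminf_nv_n(t)/\log n>0$, and let $H=(-\infty,t]$. By \eqref{eq:splitvar}, the terms of $D_n'(H)$ up to block $j$ have total variance $s_j^2\ge(v-o(1))j^{3/2}$. The $j$-th term is bounded by $Cj^{1/2}=o(s_j/\sqrt{\log\log s_j})$. So Kolmogorov's law of the iterated logarithm \cite{P} applies and gives
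\[
\limsup_{n\to\infty}D_n'(H)/\phi_n\ge\sqrt{2v}\qquad\text{a.s.}
\]
Since $\sum_k\varepsilon_k/k<\infty$, we have $\sup_n|D_n(H)-D_n^\circ(H)|<\infty$ a.s. Now \eqref{eq:split} and \eqref{eq:upper} imply $\Gamma\ge\sqrt{2v}$ a.s. Countably many values of $t$ suffice to approach $\underline v$.
\end{proof}

\subsection{The variances}
Let $\gamma_{k,n}(t)=\Cov(\ind_{\{T_k^\circ\le t\}},\ind_{\{T_n^\circ\le t\}})$. Expanding the variance gives, uniformly in $t$,
\begin{equation}\label{eq:integral}
v_N(t)=2\sum_{n=1}^N\frac1n\int_0^1\frac n{\lceil un\rceil}\,\gamma_{\lceil un\rceil,n}(t)\,du+O(1).
\end{equation}
By Proposition \ref{prop:blocks}(3), the integrand is bounded in absolute value by $Cu^{-1/2}$. It therefore suffices to study $\gamma_{k,n}(t)$ as $n\to\infty$, for $k=\lceil un\rceil$ and fixed $u\in(0,1)$. By Proposition \ref{prop:blocks}(1) we may then replace $T_k^\circ,T_n^\circ$ with $T_k,T_n$, with an error $o(1)$ uniform in $t$.

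\begin{proof}[Proof of Theorem \ref{th:1}]
The upper bound follows from Proposition \ref{prop:lil} and \eqref{eq:vbar}.

Suppose that $\PP(T_k\le t)\to\theta\in(0,1)$. Put $H_k=\psi_k^{-1}((-\infty,t])\in\mathcal H$, and fix an integer $M$ with $M^{-1/2}\le\theta(1-\theta)$. If $u\le1-1/M$, divide $(0,n]$ into $(0,k]$ and $(k,n]$. If $u>1-1/M$, divide it into an initial block followed by $M$ blocks of length $n-k$. In both cases let $V=U(k,n]$, and let $R$ be the sum over the other blocks.

By \eqref{eq:cut}, $S_k-R$ and $S_n-R-V$ are tight. Since $Q(S_n,L)\to0$ for every $L$, we get
\[
\gamma_{k,n}(t)=\Cov(\ind_{H_k}(R),h(R))+o(1),\qquad h(x)=\PP(x+V\in H_n).
\]
For the same reason, both $\E\ind_{H_k}(R)$ and $\E h(R)$ tend to $\theta$. As $h$ is non-increasing, there is $c\in[0,1]$ with $h\ge c$ on $H_k$ and $h\le c$ elsewhere. Then $(\ind_{H_k}-h)(h-c)\ge0$, and taking expectations gives
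\[
\gamma_{k,n}(t)\ge\Var h(R)+o(1).
\]
In particular $\liminf_n\gamma_{k,n}(t)\ge0$ for every $u$. For $u>1-1/M$, Lemma \ref{lem:iid}(3) gives $\E\Var(\ind_{H_n}(R+V)\mid R)\le\frac12M^{-1/2}$. Hence $\Var h(R)\ge\frac12\theta(1-\theta)+o(1)$ for these $u$. Fatou's lemma in \eqref{eq:integral} now shows
\[
\underline v\ge\theta(1-\theta)\log\frac M{M-1}>0 ,
\]
and Proposition \ref{prop:lil} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Since $Q(S_k,L)\to0$ for every $L$ and $(T_k)$ is tight, we have $d_k\to\infty$. By \eqref{eq:cut}, $(S_{Mk}-Mm_k)/d_k\Rightarrow G^{*M}$ for every fixed $M$. By convergence of types, $G^{*M}$ is of the type of $G$. So $G$ is stable of some index $\alpha$, and in particular continuous.

Put $c_k=d_k^\alpha$. Let $k,l\to\infty$ along a sequence on which $c_k/(c_k+c_l)\to w\in[0,1]$. By \eqref{eq:cut},
\[
\Big(T_k,\ \frac{S_{k+l}-m_k-m_l}{(c_k+c_l)^{1/\alpha}}\Big)\Rightarrow\big(W,\ w^{1/\alpha}W+(1-w)^{1/\alpha}W'\big).
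\]
The law of the second coordinate of the limit is a translate of $G$. Convergence of types gives
\begin{equation}\label{eq:types}
c_{k+l}\sim c_k+c_l,\qquad(T_k,T_{k+l})\Rightarrow(W,W_w).
\end{equation}
By a subsequence argument, the first relation holds whenever $k,l\to\infty$. Hence $c_{j\ell}\sim jc_\ell$ for fixed $j$ as $\ell\to\infty$, and $\liminf c_{k+l}/c_k\ge1$ as $k,l\to\infty$.

Now let $k=\lceil un\rceil$ and $\ell=\lfloor n/M\rfloor$, with $M$ large and fixed. Compare $k$ and $n$ with neighbouring multiples of $\ell$. The last two facts show that all limit points of $c_k/c_\ell$ lie in $[Mu-1,Mu+1]$, and those of $c_n/c_\ell$ in $[M-1,M+1]$. As $M$ is arbitrary, $c_k/c_n\to u$. So \eqref{eq:types} gives $(T_k,T_n)\Rightarrow(W,W_u)$.

The marginals of the limit are continuous, so the joint distribution functions converge uniformly. Dominated convergence in \eqref{eq:integral} gives $v_n(t)/\log n\to v_G(t)$ uniformly in $t$. Thus $\underline v=\overline v=\sup_tv_G(t)$, and Proposition \ref{prop:lil} gives the formula for $\Gamma$.

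If $G$ is normal, we may take it to be standard. Then $W$ and $W_u$ have correlation $\sqrt u$, and
\[
\PP(W\le t,W_u\le t)-G(t)^2=\int_0^{\sqrt u}\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr .
\]
This is largest at $t=0$, and $v_G(0)=\frac2\pi\int_0^1r^{-1}\arcsin r\,dr=\log2$.
\end{proof}

\subsection{Relative errors}

\begin{proof}[Proof of Theorem \ref{th:3}]
Write $\chi_k=\ind_{I_k}(S_k)$, $\chi_k^\circ=\ind_{I_k}(S_k^\circ)$ and $P_k^\circ=\E\chi_k^\circ$. Then
\begin{equation}\label{eq:close}
|P_k-P_k^\circ|\le\E|\chi_k-\chi_k^\circ|\le C\varepsilon_k .
\end{equation}

(1) By \eqref{eq:close}, the series $\sum_k|P_k-P_k^\circ|/k$ converges, and $\sum_k|\chi_k-\chi_k^\circ|/k$ converges a.s. So it suffices to treat $F_n=\sum_{k\le n}\chi_k^\circ/k$. By \eqref{eq:var}, $\Var F_n\le C\,\E F_n$. Choose $n_i$ with $i^2\le\E F_{n_i}\le i^2+1$. Chebyshev's inequality and the Borel--Cantelli lemma give $F_{n_i}/\E F_{n_i}\to1$ a.s. Monotonicity extends this to all $n$.

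(2) Let $B=\{k\ge2:P_k<1/\log k\}$. The hypothesis implies $\sum_{k\in B}(k\log k)^{-1}<\infty$. Since $\varepsilon_k\le C/\log k$, both series
\[
\sum_{k\in B}\frac{1+\chi_k/P_k}{k\log k},\qquad
\sum_{k\ge2}\frac{|\chi_k-\chi_k^\circ|+|P_k-P_k^\circ|}{kP_k\log k}
\]
have finite expectation. Now put $F_n=\sum_{2\le k\le n,\,k\notin B}\chi_k^\circ/(kP_k)$. By Kronecker's lemma, $\E F_n\sim\log n$, and it suffices to show that $F_n/\log n\to1$ a.s.

For $k\notin B$, \eqref{eq:close} gives $P_k^\circ\le CP_k$. So \eqref{eq:var} yields $\Var F_n\le C\sum_{2\le k\le n}(kP_k)^{-1}$. For $\theta>1$ and $n_i=\lfloor\exp(\theta^i)\rfloor$ it follows that
\[
\sum_i\theta^{-2i}\Var F_{n_i}\le C_\theta\sum_{k\ge2}\frac1{kP_k\log^2k}<\infty .
\]
Hence $F_{n_i}/\log n_i\to1$ a.s. By monotonicity, all limit points of $F_n/\log n$ lie in $[1/\theta,\theta]$. Let $\theta\downarrow1$.
\end{proof}

\section{Stable resampling}\label{sec:5}

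Let $1<\mathfrak p<2$, and let $(Y_k)$ be i.i.d.\ with characteristic function $e^{-|t|^{\mathfrak p}}$, independent of the GARCH process. Put $\mu=\E X_0^2$. Theorem 4.2 of \cite{TD} is an almost sure limit theorem, without a rate, for the resampled sums
\begin{equation}\label{eq:res}
T_k=k^{-1/\mathfrak p}\sum_{i=1}^k(X_i^2-\mu)Y_i .
\end{equation}
It assumes that $X_0^2$ has a moment of order greater than $\mathfrak p$. We obtain the exact rate with a moment of order $\mathfrak p$.

\begin{corollary}
Let $(X_n)$ be a stationary GARCH($p,q$) process with $\E|X_0|^{2\mathfrak p}<\infty$, and let $G$ be the law of $Y_1$. For the statistics \eqref{eq:res}, almost surely,
\[
\sqrt{\log2}\le\Gamma=\Big(2\sup_tv_G(t)\Big)^{1/2}\le\sqrt2 .
\]
\end{corollary}

\begin{proof}
Take $Z_k=(X_k^2-\mu)Y_k$, with innovations $(\xi_k,Y_k)$. By \eqref{eq:forget}, (A1) holds with $U_n=\sum_{k\le n}(\hat X_k^2-\mu)Y_k$. Given $(X_i)$, the variable $T_k$ is distributed as $(k^{-1}\sum_{i\le k}|X_i^2-\mu|^{\mathfrak p})^{1/\mathfrak p}Y_1$. By the ergodic theorem, $T_k\Rightarrow\|X_0^2-\mu\|_{\mathfrak p}Y_1$. This limit is non-degenerate, which implies (A2).

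Theorem \ref{th:4} now gives the formula and the upper bound, since $\sup_tv_G(t)$ does not change when $G$ is rescaled. Finally, by symmetry,
\[
v_G(0)=\frac12\int_0^1\PP\big(u|W|^{\mathfrak p}>(1-u)|W'|^{\mathfrak p}\big)\frac{du}u=\frac12\E\log\big(1+|W/W'|^{\mathfrak p}\big).
\]
This is at least $\frac12\log2$, because $W,W'$ are exchangeable and $(1+x)(1+1/x)\ge4$.
\end{proof}

\section{Inference on the variance of GARCH($p,q$) processes}\label{sec:6}

The confidence intervals for $\mu$ in \cite{TD} are based on estimating the law of $T_n=(S_n-n\mu)/\sqrt n$ by a logarithmic average. We conclude with the exact size of the error in \eqref{eq:TD}.

Let $X_0^2\in L^r$ with $r\ge2$, and put $a=\sum_{i\ge1}a_i$ and $b=\sum_jb_j$. Taking expectations in \eqref{eq:garch} shows that $a+b<1$ and $\mu=a_0/(1-a-b)$. Summing \eqref{eq:garch} gives
\begin{equation}\label{eq:mart}
S_n-n\mu=\frac{1-b}{1-a-b}\sum_{k=1}^n\sigma_k^2(\xi_k^2-1)+R_n,\qquad\sup_n\|R_n\|_r<\infty .
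\end{equation}
The summands are stationary ergodic martingale differences. Therefore $T_n\Rightarrow N(0,\tau^2)$ and $\|S_n-n\mu\|_2=\tau\sqrt n+O(1)$, for some $\tau>0$.

\begin{corollary}
Let $(X_n)$ be a stationary GARCH($p,q$) process with $\E|X_0|^{4+\epsilon}<\infty$ for some $\epsilon>0$. Then almost surely
\[
\limsup_{n\to\infty}\sqrt{\frac{\log n}{\log\log\log n}}\ \sup_t\bigg|\frac1{\log n}\sum_{k=1}^n\frac1k\ind_{\{T_k\le t\}}-\PP(T_n\le t)\bigg|=\sqrt{2\log2}.
\]
\end{corollary}

\begin{proof}
It suffices to show that
\begin{equation}\label{eq:BE}
\sup_t|\PP(T_n\le t)-\Phi(t/\tau)|=O(n^{-c})\qquad\text{for some }c>0 .
\end{equation}
Indeed, the supremum in the corollary then equals $\Delta_n+O(1/\log n)$, and Theorem \ref{th:2} applies. Bounds like \eqref{eq:BE} are known in sharper forms \cite{H2,J}. We include a short argument.

Take $r\in(2,3]$ with $X_0^2\in L^r$. By \eqref{eq:mart} and Burkholder's inequality, $\|S_n-n\mu\|_r=O(\sqrt n)$. The numbers $e_k=\E(X_k^2-\hat X_k^2)$ satisfy $e_k=\sum_ia_ie_{k-i}+\sum_jb_je_{k-j}$ for large $k$, so they decay geometrically. Hence $\|S_n-U_n\|_1=O(1)$ for $U_n=\sum_{k\le n}\hat X_k^2$.

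Put $\tilde U_n=\E(S_n\mid\xi_1,\dots,\xi_n)$. Then $\|S_n-\tilde U_n\|_1\le2\|S_n-U_n\|_1=O(1)$ and $\|\tilde U_n-n\mu\|_r=O(\sqrt n)$. Interpolation between $L^1$ and $L^r$ gives $\|S_n-\tilde U_n\|_2=O(n^{1/2-c})$ for some $c\in(0,1/2)$. Thus
\[
\|\tilde U_n-n\mu\|_2=\tau\sqrt n\,(1+O(n^{-c})).
\]
Divide $(0,n]$ into $N=\lfloor n^{1/4}\rfloor$ blocks of length $\ell=\lfloor n/N\rfloor$ and fewer than $N$ remaining indices. Up to an error $O(n^{-1/4})$ in $L^1$, the variable $T_n$ is the sum of $N$ independent copies of $(\tilde U_\ell-\ell\mu)/\sqrt n$. By the Berry--Esseen inequality with $r$-th moments \cite{P}, this sum is within Kolmogorov distance $O(N^{1-r/2})$ of the centered normal law with the same variance. That variance differs from $\tau^2$ by at most a negative power of $n$. By Markov's inequality, the error exceeds $n^{-1/8}$ with probability $O(n^{-1/8})$. This proves \eqref{eq:BE}.
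\end{proof}

\end{document}
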